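\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\bM}{\mathbf{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\rsum}{r_{\mathrm{sum}}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof for Weighted Matroid Intersection\\ under Rank Sum Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical algorithms for weighted matroid intersection query the two matroids separately. B\'erczi, Kir\'aly, Yamaguchi, and Yokoi proved that the problem can be solved in strongly polynomial time even if only the sum of the two rank functions is available. Their proof analyzes a Bellman--Ford computation on an exchangeability graph that remains unknown.

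We give a shorter proof by showing that the relevant part of the graph can be computed outright, without reference to the weights. A breadth-first search from a source finds the arcs that lead from one layer to the next. The oracle also counts the arcs between any two elements, so the remaining arcs follow by subtraction. The textbook augmentation step then applies. The same proof covers the combination of the common independence and maximum rank oracles.

\bigskip
\noindent\textbf{Keywords:} Matroid intersection, Rank sum oracle, Exchangeability graph, Breadth-first search
\end{abstract}

\section{Introduction}

The weighted matroid intersection problem asks for a heaviest set that is independent in each of two matroids on the same ground set. Polynomial algorithms go back to Edmonds~\cite{edmonds}, Lawler~\cite{lawler}, and Iri and Tomizawa~\cite{iri}. The textbook algorithm increases the size of a common independent set by one in each step. A step builds the exchangeability graph, using a separate oracle for each matroid, and solves a cheapest path problem in it.

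B\'erczi, Kir\'aly, Yamaguchi, and Yokoi~\cite{bkyy} showed that separate oracles are unnecessary. Motivated by polymatroid matching, they considered the \emph{rank sum oracle}, which reports only the sum of the two ranks of a set, and gave a strongly polynomial algorithm in this model. Since the oracle does not determine the whole exchangeability graph, they run the Bellman--Ford algorithm implicitly, testing each arc at the end of a currently cheapest path. Such a path may have shortcuts, and most of their proof goes into showing that the tests are nevertheless reliable. For each of the two types of arcs and each direction of the test, they superimpose matchings supplied by the exchange lemmas of Brualdi and Krogdahl, decompose the result into paths and cycles, and compare costs \cite[Section~4.2]{bkyy}.

We are not aware of another proof of their theorem. Subsequent work has concentrated on the minimum rank oracle. In that model, B\'ar\'asz et al.~\cite{minrank} solved the unweighted problem by constructing a supergraph of the exchangeability graph with the same shortest augmenting paths, and Oki~\cite{oki} solved the weighted problem by linear programming. The rank sum oracle cannot simulate the minimum rank oracle \cite[Theorem~3.2]{bkyy}, so these algorithms do not transfer directly. On the structural side, Lemos~\cite{lemos} studied when a $2$-polymatroid has a unique decomposition into matroid rank functions; see also Bonin and Chun~\cite{bonin}. That work motivates the attempt to recover the graph, although we use none of its results.

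\paragraph{Our results}
We give a short proof of the main theorem of~\cite{bkyy}.

\begin{theorem}[{\cite[Theorem~1.1]{bkyy}}]\label{thm:main}
Given the rank sum oracle of two matroids on $E$ and weights $w\colon E\to\mathbb{R}$, one can find in strongly polynomial time a maximum-weight common independent set of each feasible cardinality, and hence also one of maximum weight overall.
\end{theorem}

The proof separates the use of the oracle from the optimization. We delete the arcs that enter a source or leave a sink, and show that the \emph{entire} subgraph reachable from a given source can be computed. Arrange its vertices in breadth-first layers. An arc to the next layer is easy to test, because it extends a path that has no shortcuts. Every other arc $(u,v)$ goes back to an earlier layer. When the search gets to $u$, it therefore already knows whether $(v,u)$ is an arc, and the oracle tells how many of $(u,v)$ and $(v,u)$ are arcs. This argument uses only closures and fundamental circuits. It involves no weights, matchings, or path decompositions.

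Several ingredients are taken from~\cite{bkyy}: the deletion of arcs at sources and sinks, the idea of querying the set obtained by exchanging along a path, and the device of starting a search from every source and every sink. A breadth-first search with path queries also appears in \cite[Section~5.1]{bkyy}, for the unweighted problem with a partition matroid. That one may exchange along a path without shortcuts is a classical idea; see \cite[Section~41.2]{schrijver}. The new step is the recovery of the backward arcs by subtraction, which makes an unweighted search sufficient for the weighted problem. Beyond elementary matroid theory, the only result that we quote without proof is the classical augmentation theorem, on which~\cite{bkyy} also relies.

As in~\cite{bkyy}, a look at the queried sets gives a second result.

\begin{theorem}[{\cite[Theorem~1.4]{bkyy}}]\label{thm:cimax}
Theorem~\ref{thm:main} remains true if the rank sum oracle is replaced by the common independence oracle together with the maximum rank oracle.
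\end{theorem}

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and states the augmentation theorem. Theorems~\ref{thm:main} and~\ref{thm:cimax} are proved in Sections~\ref{sec:sum} and~\ref{sec:cimax}, respectively. Section~\ref{sec:conclusion} points out where the argument fails for the common independence oracle alone.

\section{Preliminaries}\label{sec:prelim}

Our notation mostly follows~\cite{bkyy}, and general background can be found in~\cite{schrijver}. For $i=1,2$, let $\bM_i=(E,\cI_i)$ be a matroid with rank function $r_i$ and closure operator $\cl_i$, and let $n=|E|$. We write $X+e$ for $X\cup\{e\}$, $X-e$ for $X\setminus\{e\}$, and $X\triangle Y$ for the symmetric difference. On input $X\subseteq E$, the \textbf{rank sum oracle} returns $\rsum(X)=r_1(X)+r_2(X)$, the \textbf{maximum rank oracle} returns $\max\{r_1(X),r_2(X)\}$, and the \textbf{common independence oracle} tells whether $X\in\cI_1\cap\cI_2$.

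We use two elementary facts about a matroid. Adding one element to an independent set creates at most one circuit. If $X$ and $Y$ have the same closure, then $X+e$ and $Y+e$ have the same closure, and hence the same rank.

\begin{definition}
Let $I\in\cI_1\cap\cI_2$. The sets of \textbf{sources} and \textbf{sinks} are
\[
S_I=\{\,x\in E\setminus I\mid I+x\in\cI_1\,\}
\quad\text{and}\quad
T_I=\{\,x\in E\setminus I\mid I+x\in\cI_2\,\}.
\]
The \textbf{exchangeability graph} $D[I]$ has vertex set $E$. For $x\in E\setminus I$ and $y\in I$, it has the arc $(y,x)$ if $I+x-y\in\cI_1$, and the arc $(x,y)$ if $I+x-y\in\cI_2$. We call two elements \textbf{opposite} if exactly one of them belongs to $I$.
\end{definition}

Paths and cycles are directed and simple, and are identified with their vertex sets in set operations. A single vertex is a path, and $P+v$ denotes $P$ with $v$ appended. Given $w\colon E\to\mathbb{R}$, the \textbf{cost} of a path or cycle $P$ is $w(P\cap I)-w(P\setminus I)$, where $w(X)=\sum_{e\in X}w(e)$. The word \textbf{shortest} always refers to the number of vertices. A \textbf{shortest cheapest} path in a family of paths is a shortest one among those of minimum cost. A common independent set is \textbf{$w$-maximal} if no common independent set of the same size has larger weight.

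The classical augmentation theorem reads as follows.

\begin{theorem}[{see \cite[Sections~41.2 and~41.3]{schrijver}}]\label{thm:classical}
Let $I$ be a $w$-maximal common independent set.
\begin{enumerate}
\item[\rm(a)] Every cycle of $D[I]$ has nonnegative cost.
\item[\rm(b)] If $D[I]$ has no $S_I$--$T_I$ path, then no common independent set is larger than $I$.
\item[\rm(c)] If $P$ is a shortest cheapest $S_I$--$T_I$ path in $D[I]$, then $I\triangle P$ is a $w$-maximal common independent set of size $|I|+1$.
\end{enumerate}
\end{theorem}

\section{Weighted Intersection under Rank Sum Oracle}\label{sec:sum}

Fix $I\in\cI_1\cap\cI_2$. Our task is to find the path in Theorem~\ref{thm:classical}(c) using only $\rsum$.

\subsection{Recovering the Reachable Subgraph}

Let $D'[I]$ be $D[I]$ without the arcs that enter $S_I$ or leave $T_I$. For $x\in E\setminus I$, let $C_i(x)$ be the circuit of $\bM_i$ contained in $I+x$, with $C_i(x)=\emptyset$ if $I+x\in\cI_i$. Then, for $y\in I$,
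\begin{equation}\label{eq:arcs}
\begin{aligned}
(y,x)\text{ is an arc of }D'[I]&\iff y\in C_1(x),\\
(x,y)\text{ is an arc of }D'[I]&\iff y\in C_2(x).
\end{aligned}
\end{equation}
The deleted arcs are not needed for augmentation. This is \cite[Lemma~4.1]{bkyy}, whose short argument we include.

\begin{lemma}\label{lem:prune}
If $I$ is $w$-maximal, then $D[I]$ and $D'[I]$ have the same shortest cheapest $S_I$--$T_I$ paths.
\end{lemma}

\begin{proof}
Let $P$ be such a path in $D[I]$, from $s$ to $t$. It is enough to show that $P$ lies in $D'[I]$. If $P$ enters a source by an arc $(y,s')$, then its part from $s$ to $y$ forms a cycle with the arc $(y,s)$ of $D[I]$. If $P$ leaves a sink by an arc $(t',y)$, then its part from $y$ to $t$ forms a cycle with the arc $(t,y)$. In either case this part has nonnegative cost by Theorem~\ref{thm:classical}(a). Removing it leaves a shorter $S_I$--$T_I$ path of no greater cost, a contradiction.
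\end{proof}

The search uses the oracle through a single quantity. For $X\subseteq E$ and $v\in E\setminus X$, put
\[
\delta_i(X,v)=\bigl(r_i(I\triangle(X+v))-r_i(I\triangle X)\bigr)-\bigl(r_i(I\triangle\{v\})-r_i(I)\bigr)\qquad(i=1,2).
\]
This compares the effect of adding or removing $v$ at $I\triangle X$ with its effect at $I$. The sum $\delta(X,v)=\delta_1(X,v)+\delta_2(X,v)$ can be evaluated by four calls to $\rsum$. The search is given as Algorithm~\ref{alg:recover}.

\begin{algorithm}[ht]
\caption{\textsc{Recover}$[E,\rsum,I,s]$}\label{alg:recover}
\textbf{Input:} The oracle $\rsum$, a set $I\in\cI_1\cap\cI_2$, and an element $s\in S_I\cup T_I$.\\
\textbf{Output:} A digraph $H_s$.
\begin{enumerate}
\item Set $L_0\gets\{s\}$, $P_s\gets s$, and $A\gets\emptyset$.
\item For $\ell=0,1,\dots$, as long as $L_\ell\ne\emptyset$, set $L_{\ell+1}\gets\emptyset$ and treat each pair $(u,v)$ with $u\in L_\ell$ and $v$ opposite to $u$ as follows.
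\begin{description}
\item[Forward pair, $v\notin L_0\cup\dots\cup L_\ell$:] If $\delta(P_u,v)>0$, then add $(u,v)$ to $A$, add $v$ to $L_{\ell+1}$, and set $P_v\gets P_u+v$.
\item[Backward pair, $v\in L_0\cup\dots\cup L_\ell$:] If $\delta(\{u\},v)-|A\cap\{(v,u)\}|=1$, then add $(u,v)$ to $A$.
\end{description}
\item Return $H_s=(L_0\cup L_1\cup\cdots,\,A)$.
\end{enumerate}
\end{algorithm}

\subsection{Correctness of the Recovery}

In this subsection, $I$ is an arbitrary common independent set and $s\in S_I$. Arcs and paths are those of $D'[I]$. We write $\dist(v)$ for the number of arcs in a shortest $s$--$v$ path, with $\dist(v)=\infty$ if there is none.

\begin{lemma}\label{lem:recover}
For $s\in S_I$, the digraph $H_s$ is the subgraph of $D'[I]$ induced by the vertices reachable from $s$.
\end{lemma}

The lemma rests on two claims, one for each kind of pair. We first deduce it from them.

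\begin{claim}\label{cl:count}
If $u$ and $v$ are opposite, then $\delta(\{u\},v)$ is the number of arcs among $(u,v)$ and $(v,u)$.
\end{claim}

\begin{claim}\label{cl:forward}
Let $P$ be a shortest $s$--$u$ path, and let $v$ be opposite to $u$ with $\dist(v)>\dist(u)$. Then $(u,v)$ is an arc if and only if $\delta(P,v)>0$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:recover}]
We show by induction that the following holds at the start of round $\ell$. For each $j\le\ell$, the set $L_j$ consists of the vertices at distance $j$, and their stored paths are shortest paths from $s$. Moreover, $A$ consists of all arcs with tail in $L_0\cup\dots\cup L_{\ell-1}$.

This is clear for $\ell=0$. In round $\ell$, forward pairs are decided correctly by Claim~\ref{cl:forward}, so $L_{\ell+1}$ and its paths are correct. For a backward pair $(u,v)$ we have $v\notin L_\ell$, because each layer lies on one side of the bipartition. Hence $v$ lies in an earlier layer, and $A$ already records whether $(v,u)$ is an arc. By Claim~\ref{cl:count}, the pair $(u,v)$ is decided correctly as well. This completes the induction, and the lemma follows when $L_\ell$ becomes empty.
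\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:count}]
Write $\{u,v\}=\{x,y\}$ with $x\notin I$ and $y\in I$. Removing $y$ from $I+x$ preserves the rank in $\bM_i$ if $y\in C_i(x)$, and lowers it by one otherwise. Therefore
\begin{equation}\label{eq:count}
\delta_i(\{u\},v)=r_i(I+x-y)-r_i(I+x)+1=
\begin{cases}1&\text{if }y\in C_i(x),\\0&\text{otherwise.}\end{cases}
\end{equation}
Now sum over $i=1,2$ and use~\eqref{eq:arcs}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:forward}]
Put $J=I\triangle P$. We use induction on $|P|$, carrying along the invariant
\begin{equation}\label{eq:inv}
J\cup\{u\}\in\cI_1,\qquad J\setminus\{u\}\text{ is a basis of }\cl_2(I)\text{ in }\bM_2.
\end{equation}
It holds for $P=s$, where the two sets are $I+s$ and $I$. Assuming~\eqref{eq:inv} for $P$, we prove the claimed equivalence and show that, if $(u,v)$ is an arc, then $P+v$ satisfies~\eqref{eq:inv} too. This suffices, as every prefix of a shortest path is a shortest path.

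Since $\dist(v)>\dist(u)$, we have $v\notin P$, and \emph{no vertex of $P-u$ has an arc to $v$}.

\medskip\noindent
\textbf{Case 1: $u\notin I$ and $v\in I$.}
Here $u,v\in J$. Both $I$ and $J$ belong to $\cI_1$, so $\delta_1(P,v)=0$. Let $K=J-u$, which is a basis of $\cl_2(I)$. Each $x\in K\setminus I$ lies on $P-u$, so $v\notin C_2(x)$. As $x\in\cl_2(I)$, this gives $x\in\cl_2(I-v)$. Thus $K-v$ is an $\bM_2$-independent subset of $\cl_2(I-v)$ of size $|I|-1$, and we have
\[
\cl_2(K)=\cl_2(I),\qquad \cl_2(K-v)=\cl_2(I-v).
\]
Adding $u$ to these four sets yields
\[
\cl_2(J)=\cl_2(I+u),\qquad \cl_2(J-v)=\cl_2(I+u-v).
\]
Consequently $\delta(P,v)=\delta_2(P,v)=\delta_2(\{u\},v)$. By~\eqref{eq:count}, this is positive exactly when $v\in C_2(u)$, that is, when $(u,v)$ is an arc. In that event $\cl_2(J-v)=\cl_2(I+u-v)=\cl_2(I)$ and $|J-v|=|I|$, so $J-v$ is a basis of $\cl_2(I)$. Together with $J\in\cI_1$, this is~\eqref{eq:inv} for $P+v$.

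\medskip\noindent
\textbf{Case 2: $u\in I$ and $v\notin I$.}
Here $u,v\notin J$. Since $J$ is a basis of $\cl_2(I)$, we have $\delta_2(P,v)=0$. Also $r_1(J)=|J|=|I|$, so
\[
\delta(P,v)=r_1(J+v)-r_1(I+v).
\]
If $v\in S_I$, then this is at most $0$, and no arc enters $v$. Suppose that $v\notin S_I$, so that $r_1(I+v)=|I|$. The circuit $C_1(v)$ contains no element of $I\cap(P-u)$, and hence lies in $J+u+v$. It is the only circuit of $\bM_1$ in this set, because $J+u\in\cI_1$. Therefore
\[
\delta(P,v)>0\iff J+v\in\cI_1\iff u\in C_1(v)\iff (u,v)\text{ is an arc}.
\]
In that event $J+v\in\cI_1$ and $J$ is a basis of $\cl_2(I)$, which is~\eqref{eq:inv} for $P+v$.
\end{proof}

\subsection{Augmentation under Rank Sum Oracle}

The values $\rsum(I+x)$ identify $S_I\cup T_I$ and $S_I\cap T_I$, but they do not tell sources from sinks. Algorithm~\ref{alg:augment} therefore searches from both.

\begin{algorithm}[ht]
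\caption{\textsc{RecoverAndAugment}$[E,w,\rsum,I]$}\label{alg:augment}
\textbf{Input:} Weights $w$, the oracle $\rsum$, and a $w$-maximal common independent set $I$.\\
\textbf{Output:} A $w$-maximal common independent set of size $|I|+1$, or \emph{``No''} if there is none.
\begin{enumerate}
\item Compute $U=\{\,x\in E\setminus I\mid \rsum(I+x)>2|I|\,\}$, which equals $S_I\cup T_I$.
\item For each $s\in U$, choose a candidate as follows. If $\rsum(I+s)=2|I|+2$, take the one-vertex path $s$. Otherwise, compute $H_s$ by Algorithm~\ref{alg:recover}, and take a shortest cheapest path from $s$ to $U-s$ in $H_s$, if there is one.
\item If there is no candidate, return \emph{``No''}. Otherwise, return $I\triangle P$ for a shortest cheapest candidate $P$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:augment}
Algorithm~\ref{alg:augment} returns the stated output.
\end{lemma}

\begin{proof}
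An element $s\in S_I\cap T_I$ is isolated in $D'[I]$, so its candidate is the only path starting at $s$. For $s\in S_I\setminus T_I$, Lemma~\ref{lem:recover} shows that the paths from $s$ to $U-s$ in $H_s$ are exactly the $s$--$T_I$ paths of $D'[I]$, since no arc of $D'[I]$ enters a source. Hence, if $D'[I]$ has an $S_I$--$T_I$ path, then a shortest cheapest one is among the candidates.

Interchanging $\bM_1$ and $\bM_2$ preserves $\rsum$, interchanges $S_I$ and $T_I$, and reverses $D'[I]$. By the same argument, a candidate from $s\in T_I\setminus S_I$ is thus the reverse of an $S_I$--$T_I$ path of $D'[I]$. So every candidate has the vertex set, and hence the cost and length, of an $S_I$--$T_I$ path of $D'[I]$. The result now follows from Lemma~\ref{lem:prune} and Theorem~\ref{thm:classical}(b) and~(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Algorithm~\ref{alg:augment} repeatedly, beginning with $I=\emptyset$, until it answers \emph{``No''}. By Lemma~\ref{lem:augment}, this produces a $w$-maximal set of every feasible size. The heaviest of these sets is optimal overall.

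There are $O(n^2)$ calls to Algorithm~\ref{alg:recover}, and each treats every ordered pair at most once. The total number of oracle calls is therefore $O(n^4)$. Each $H_s$ is given explicitly and has no negative cycle, by Theorem~\ref{thm:classical}(a). Its candidate can thus be found by the ordinary Bellman--Ford algorithm, comparing pairs (cost, length) lexicographically. This takes $O(n^3)$ additions and comparisons, and each cost that occurs is a signed sum of $O(n)$ weights. Hence the algorithm is strongly polynomial.
\end{proof}

\section{Common Independence and Maximum Rank Oracles}\label{sec:cimax}

We replace the rank sum queries in the manner of \cite[Section~5.3]{bkyy}.

\begin{proof}[Proof of Theorem~\ref{thm:cimax}]
Every set $X$ queried by our algorithms becomes common independent after the removal of at most one element. This is clear when $|X\setminus I|\le1$. The other queried sets are $J=I\triangle P_u$ and $J\triangle\{v\}$ for a forward pair $(u,v)$. Each has at most one element outside $J\setminus\{u\}$, which is common independent by~\eqref{eq:inv} (with the matroids interchanged if $s\in T_I$).

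It follows that $\min\{r_1(X),r_2(X)\}$ equals $|X|$ if $X\in\cI_1\cap\cI_2$, and $|X|-1$ otherwise. Adding the maximum rank gives $\rsum(X)$, at the price of one call to each of the two oracles.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Lemma~\ref{lem:recover} is consistent with the observation in~\cite{bkyy} that $\rsum$ does not determine the exchangeability graph. If both matroids are direct sums over the same partition of $E$, then interchanging them on one class preserves $\rsum$ and reverses the corresponding part of $D'[I]$. The lemma says that once an element is declared to be a source, no ambiguity remains in the part reachable from it.

The subtraction step needs more than common independence. For $x\notin I\cup S_I\cup T_I$ and $y\in I$, a common independence query on $I+x-y$ tells whether both arcs between $x$ and $y$ are present, but it does not distinguish one arc from none. Our argument therefore does not answer the following question from~\cite{bkyy}.

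\begin{question}
Does the common independence oracle alone suffice to solve matroid intersection in polynomial time, even without weights?
\end{question}

\end{document}
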